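\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}

\newcommand{\restr}{\upharpoonright}
\newcommand{\Attr}{\mathit{Attr}}

\title{A Simpler Algorithm for B\"uchi Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A B\"uchi game with $n$ states and $m$ edges is solved by the classical
algorithm in time $O(n\cdot m)$. Chatterjee, Henzinger, and Piterman lowered
this to $O(n\cdot m\cdot\log\delta/\log n)$, where $\delta\ge2$ bounds the
outdegree. We give a simpler proof of their bound, using a different
algorithm. It lists all paths with at most $k$ edges once, and then only
deletes paths from the list. Every iteration but the last finds a path with
$k+1$ distinct states that it can discard, so there are at most $n/(k+1)+1$
iterations. Taking $k$ to be about $\frac12\log_\delta n$ gives the bound.
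The algorithm is deterministic and uses $O(m\sqrt n)$ memory.
\end{abstract}

\section{Introduction}

In a B\"uchi game two players move a token along the edges of a directed
graph, and each state belongs to the player who moves from it. Player~1 wants
the token to return forever to a given set $B$ of states, and player~2 wants
to prevent this. To solve the game is to find the states from which player~1
succeeds.

The classical algorithm~\cite{McN93} repeatedly computes the set $T$ of
states from which player~1 cannot force even one visit to $B$. It deletes
$T$, together with the states from which player~2 can force a visit to $T$.
On a graph with $n$ states and $m$ edges an iteration costs $O(m)$. Since $T$
may be a single state each time, the total is $O(n\cdot m)$.

Chatterjee, Jurdzi\'nski, and Henzinger~\cite{CJH03} obtained time
$O(n^2/\log n)$ for constant outdegree. Chatterjee, Henzinger, and
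Piterman~\cite{CHP08} extended this to $O(n\cdot m\cdot\log\delta/\log n)$
for outdegree at most $\delta$, where $\delta\ge2$. The later $O(n^2)$
algorithm of Chatterjee and M.~Henzinger~\cite{CH12} is faster on dense
graphs, but does not give this bound when $m\log\delta=o(n\log n)$.

The algorithm of~\cite{CHP08} hunts for small losing regions by a truncated
breadth-first search from the states that have just lost an edge. It falls
back on a classical iteration if there are too many such states, and also if
the search fails. The analysis has to convert the budget of the search into a
depth, treat the frontier of the search, place the small losing regions
inside the explored part, and pay for each of the three branches separately.

In Section~4 we prove the same time bound without any of these steps. Our
starting point is that the deletions of the classical algorithm are paid for
only once, so they can be carried out on an object much larger than the game
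graph. We use the set of all paths with at most $k$ edges, excluding those
that avoid $B$ and repeat a state. The conditions that keep a path from being
deleted guarantee that every nonempty $T$ contains a surviving path with $k$
edges. This path avoids $B$, so its states are distinct and $|T|>k$. That is
the whole reason for the speedup. The price is memory: we use $O(m\sqrt n)$
words, whereas $O(m)$ suffice in~\cite{CHP08}.

The plan of disposing of small losing regions cheaply, so that each expensive
iteration removes many states, is due to~\cite{CJH03,CHP08}; it is also used
for parity games in~\cite{JPZ08}. Our set of paths is a truncated form of the
first-cycle game of Ehrenfeucht and Mycielski~\cite{EM79} (see
also~\cite{AR14}). For $k=1$ it amounts to the familiar elimination of
self-loops~\cite{FL09}. Van Dijk~\cite{vD18} strengthens attractors in a
related way, with sets learned during the run, and~\cite{BSF95} speeds up an
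analogous iteration for logic programs. Our contribution is to maintain the
truncated first-cycle games of all states under deletions, and the short
analysis that this allows. The proof relies only on memoryless determinacy
and the basic properties of attractors, recalled in Sections~2 and~3.

\section{Definitions}

Running times refer to the unit-cost RAM, and logarithms are binary.

\medskip\noindent{\bf Game graphs.}
A \emph{game graph} $G=((S,E),(S_1,S_2))$ is a finite directed graph $(S,E)$
in which player~$\ell$ owns the states of $S_\ell$, and $S$ is the disjoint
union of $S_1$ and $S_2$. The set $E(s)$ of successors of a state $s$ is
required to be nonempty. We put $n=|S|$ and $m=|E|$, so that $n\le m$.

\smallskip\noindent{\em Paths and plays.}
A \emph{path} of length $j\ge0$ is a sequence $s_0s_1\ldots s_j$ of states,
not necessarily distinct, each a successor of the one before. We identify a
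state with the path of length~$0$ consisting of it. If the path $p$ ends in
$s$ and $t\in E(s)$, then $pt$ is $p$ extended by $t$. A \emph{play} is an
infinite sequence of the same kind.

\smallskip\noindent{\em Strategies.}
A \emph{strategy} of player~$\ell$ selects a successor of $s$ for every path
that ends in a state $s\in S_\ell$. It is \emph{memoryless} if the selection
depends on $s$ alone. A path or play \emph{follows} the strategy if every
step out of $S_\ell$ is the selected one.

\smallskip\noindent{\em B\"uchi objectives and winning sets.}
Fix $B\subseteq S$. Player~1 wins the plays that visit $B$ infinitely often,
and player~2 wins the others. A strategy \emph{wins from} $s$ if its player
wins every play that starts in $s$ and follows it. The \emph{winning set}
$W_\ell$ consists of the states from which some strategy of player~$\ell$
wins.

\begin{theorem}[Memoryless determinacy~\cite{EJ91,Zie98}]\label{thm:det}
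In every B\"uchi game $W_2=S\setminus W_1$, and player~1 has one memoryless
strategy that wins from all states of $W_1$.
\end{theorem}

\section{Classical Algorithm for B\"uchi Games}

\noindent{\em Closed sets.}
A set $U\subseteq S$ is \emph{closed for player~$\ell$} if the states of
player~$\ell$ in $U$ have all their successors in $U$, and the opponent's
states in $U$ have at least one. The opponent can then keep the token in $U$,
and the subgraph $G\restr U$ induced by $U$ is again a game graph.

\smallskip\noindent{\em Attractors.}
The \emph{attractor} $\Attr_\ell(X,G)$ is the set of states from which
player~$\ell$ can force a visit to $X$. It is found by a backward search from
$X$, which adds a state of player~$\ell$ once one of its successors has been
added, and a state of the opponent once all have. Keeping a counter at each
state gives the following standard fact.

\begin{proposition}[\cite{Bee80,Imm81}]\label{prop:attr}
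The set $\Attr_\ell(X,G)$ can be computed in time $O(m)$. Its complement is
disjoint from $X$ and closed for player~$\ell$.
\end{proposition}

\noindent{\bf Informal description of the classical algorithm.}
Starting from $S^0=S$, iteration $i$ computes
\[
R^i=\Attr_1(B\cap S^i,\,G\restr S^i),\qquad
S^{i+1}=S^i\setminus\Attr_2(S^i\setminus R^i,\,G\restr S^i).
\]
The algorithm stops when $R^i=S^i$, and then $S^i=W_1$~\cite{McN93}. We shall
keep the player~1 attractor and replace the player~2 attractor by a pruning
of paths.

\section{Pruning Algorithm for B\"uchi Games}

\noindent{\bf Notation.}
Fix an integer $k\ge1$. A path is \emph{short} if its length is at most $k$.
It is \emph{bad} if it contains no state of $B$ and repeats a state. Let $P$
be a set of short paths. A short path $p$ with last state $s$ is
\emph{supported by} $P$ if the following conditions hold:
\begin{enumerate}
\item[(a)] $s\in P$;
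\item[(b)] if $p$ has length less than $k$ and $s\in S_1$, then $pt\in P$ for
some $t\in E(s)$;
\item[(c)] if $p$ has length less than $k$ and $s\in S_2$, then $pt\in P$ for
all $t\in E(s)$.
\end{enumerate}
A path supported by $P$ is also supported by every larger set.

\medskip\noindent{\bf Informal description of the pruning algorithm.}
Think of $P$ as the short paths that a memoryless winning strategy of
player~1 might still allow. Algorithm~\ref{alg:prune} begins by ruling out
the bad paths. It then alternates between deleting unsupported paths and
deleting the states from which player~1 cannot force a visit to $B$ within
the surviving states.

\begin{algorithm}[ht]
\caption{\bf Pruning algorithm for B\"uchi games}\label{alg:prune}
\begin{tabbing}
aa \= aaa \= aaa \= \kill
\> {\bf Input:} a game graph $G$, a set $B\subseteq S$, and an integer $k\ge1$.\\
\> {\bf Output:} a set $U\subseteq S$.\\
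\> 1. $P:=$ the set of short paths that are not bad\\
\> 2. {\bf repeat}\\
\>\> 2.1 {\bf while} some $p\in P$ is not supported by $P$ {\bf do} delete $p$ from $P$\\
\>\> 2.2 $U:=P\cap S$\\
\>\> 2.3 $T:=U\setminus\Attr_1(B\cap U,\,G\restr U)$\\
\>\> 2.4 $P:=P\setminus T$\\
\> \phantom{2.} {\bf until} $T=\emptyset$\\
\> 3. {\bf return} $U$
\end{tabbing}
\end{algorithm}

The set $U$ in step~2.2 is closed for player~2, so step~2.3 makes sense.
Indeed, for $s\in U$ condition~(b) or~(c) gives $st\in P$ for some or for all
$t\in E(s)$, and then (a), applied to $st$, gives $t\in U$. The algorithm
terminates because $P$ shrinks in every iteration but the last.

\begin{theorem}[Correctness of Algorithm~\ref{alg:prune}]\label{thm:correct}
For every $k\ge1$ the output $U$ satisfies $U=W_1$ and $S\setminus U=W_2$.
\end{theorem}
\begin{proof}
At the end $U=\Attr_1(B\cap U,G\restr U)$, and player~2 cannot leave $U$. So
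from any state of $U$ player~1 can force a visit to $B\cap U$, stay in $U$
for one more move, and start over. Hence $U\subseteq W_1$.

For the converse, take the memoryless strategy $\sigma$ of
Theorem~\ref{thm:det}. A play that starts in $W_1$ and follows $\sigma$ stays
in $W_1$, since a finite prefix does not affect the winner. Let $Q$ be the
set of short paths that start in $W_1$ and follow $\sigma$. Then
$Q\cap S=W_1$, and it suffices to show that $Q\subseteq P$ throughout.
\begin{itemize}
\item \emph{Step 1.} No path of $Q$ is bad. Otherwise player~2 could repeat
its cycle forever and defeat $\sigma$.
\item \emph{Step 2.1.} Every path of $Q$ ends in $W_1$ and, if shorter than
$k$, can be extended in $Q$ by the move of $\sigma$ or by any move of
player~2. So it is supported by $Q$, hence by $P$, and is not deleted.
\item \emph{Step 2.4.} From $W_1$ the strategy $\sigma$ forces a visit to $B$
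without leaving $W_1\subseteq U$. So $T\cap W_1=\emptyset$.
\end{itemize}
Thus $U=W_1$, and $S\setminus U=W_2$ by Theorem~\ref{thm:det}.
\qed
\end{proof}

\noindent{\bf Work analysis of Algorithm~\ref{alg:prune}.}
Let $\delta\ge2$ be an upper bound on the outdegree of $G$. We bound first
the number of iterations and then the cost of maintaining $P$.

\begin{lemma}\label{lem:large}
If the set $T$ computed in step~2.3 is nonempty, then $|T|\ge k+1$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:attr}, $T$ avoids $B$ and is closed for player~1 in
$G\restr U$. Let $p$ be a longest path of $P$ with all its states in $T$; one
exists because $T\subseteq P$. Let $s$ be its last state, and suppose that
its length is less than $k$.

If $s\in S_1$, then $pt\in P$ for some $t$ by~(b). Here $t\in U$ by~(a), and
so $t\in T$ by closedness. If $s\in S_2$, then closedness gives a successor
$t\in T$, and $pt\in P$ by~(c). Either way $p$ was not longest.

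So $p$ has length $k$. It avoids $B$ and is not bad, so its $k+1$ states are
distinct.
\qed
\end{proof}

\begin{lemma}\label{lem:cost}
Steps~1, 2.1, and~2.4 can be implemented in total time
$O(k\cdot m\cdot\delta^{k-1})$ and memory $O(m\cdot\delta^{k-1})$.
\end{lemma}
\begin{proof}
The number of short paths is
$N\le n+m(1+\delta+\cdots+\delta^{k-1})\le 3m\delta^{k-1}$. Store them as a
forest in which $p$ is the parent of $pt$. Each path records whether it is in
$P$ and how many of its children are, so its support can be tested in
constant time. Each state has a list of the paths that end in it. Building
all this and finding the bad paths takes $O(k)$ time per path: whether $pt$
avoids $B$, and whether it repeats a state, follows from the answers for $p$
after comparing $t$ with the states of $p$.

Start from the set of all short paths, which supports each of its members,
and carry out step~1 by deleting the bad ones. The deletion of a path $p$ can
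remove the support only of the parent of $p$ and, if $p$ is a state, of the
paths on its list. We inspect these and queue the newly unsupported ones for
step~2.1. Every path is deleted at most once and lies on one list, so the
deletions of the entire run cost $O(N)$.
\qed
\end{proof}

\begin{theorem}[Running time of Algorithm~\ref{alg:prune}]\label{thm:main}
Let $G$ have $n\ge2$ states, $m$ edges, and outdegree at most $\delta$, where
$\delta\ge2$. With $k=\lceil\frac12\log_\delta n\rceil$,
Algorithm~\ref{alg:prune} solves any B\"uchi game on $G$ in time
\[
O\Big(n\cdot m\cdot\frac{\log\delta}{\log n}\Big)
\]
and memory $O(m\sqrt n)$.
\end{theorem}
\begin{proof}
The sets $T$ of different iterations are disjoint, so by
Lemma~\ref{lem:large} there are at most $n/(k+1)+1$ iterations. Each spends
$O(m)$ on steps~2.2 and~2.3. With Lemma~\ref{lem:cost}, the total time is
\[
O\big(k\cdot m\cdot\delta^{k-1}+n\cdot m/k\big).
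\]
As $\delta^{k-1}<\sqrt n$ and $k=O(\log n)$, the first term is
$O(m\sqrt n\log n)$, which is $O(nm/\log n)$. The second is at most
$2nm\log\delta/\log n$. The memory bound is that of Lemma~\ref{lem:cost}, and
correctness is Theorem~\ref{thm:correct}.
\qed
\end{proof}

This completes the proof of the bound of~\cite{CHP08}. (Their formula
vanishes for outdegree~$1$, where it has to be read with $\delta=2$.) We end
with two side remarks.

\begin{remark}[Average outdegree]
Splitting states turns the bound into
$O(n\cdot m\cdot\log(1+m/n)/\log n)$. Let $d=\lceil m/n\rceil$. While a state
$s$ has more than $d+1$ edges, hand $d+1$ of them to a new state $s'\notin B$
with the same owner, and add the edge $(s,s')$. Each split lowers the
outdegree of $s$ by $d$, so at most $n$ states and $n$ edges are added. A move
in $G$ becomes a finite sequence of moves by the same player, so the original
states keep their winners. Now apply Theorem~\ref{thm:main} with
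$\delta=d+1$.
\end{remark}

\begin{remark}[The case $k=1$]
The paper~\cite{CHP08} also gives a separate algorithm that does at most
$O(m)$ more work than the classical one, and takes linear time on a family
where the classical one is quadratic. Algorithm~\ref{alg:prune} with $k=1$
has these two properties as well.

Let $U^i$ be the set $U$ of iteration $i\ge0$. We claim that
$U^i\subseteq S^i$, with $S^i$ as in Section~3. This is clear for $i=0$. If it
holds for $i$, then
\[
U^{i+1}\subseteq\Attr_1(B\cap U^i,\,G\restr U^i)\subseteq R^i,
\]
because $U^i$ is closed for player~2. Since $U^{i+1}$ is closed for player~2
too, it misses the player~2 attractor of $S^i\setminus R^i$, and so
$U^{i+1}\subseteq S^{i+1}$. Thus each of our backward searches stays within
the part of the graph covered by the corresponding classical search. We stop
no later, since $S^i=W_1$ forces $U^i=W_1$ and $T=\emptyset$. Maintaining $P$
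adds $O(m)$ by Lemma~\ref{lem:cost}.

The family of~\cite{CHP08} has states $t_i\in S_1\setminus B$ and
$w_i\in S_2\cap B$ for $0\le i\le r$. Its edges are $(t_i,t_i)$ and
$(w_i,t_i)$ for all $i$, and $(w_i,t_{i+1})$ and $(t_{i+1},w_i)$ for $i<r$.
Classical iteration $i$ removes just $t_i$ and $w_i$, which leads to time
$\Theta(r^2)$. In Algorithm~\ref{alg:prune} the paths $t_it_i$ are bad, and
the first execution of step~2.1 deletes
$t_0,\ w_0t_0,\ w_0,\ t_1w_0,\ t_1,\ldots$ until no state is left. The time
is $O(r)$.
\end{remark}

\end{document}
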